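# Topology of Nearest Neighbor Decision Boundaries with Application to Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the decision boundary of the $k$-nearest neighbor classifier has the topology of the true decision boundary. For $n$ random points in $\mathbb R^d$ labeled by a smooth closed hypersurface, the $1$-nearest neighbor boundary is ambient isotopic to the hypersurface with probability $1-O(n^{-3/d})$, with no scale parameter to choose. For $d\ge3$, $k=o(n)$, and any hypersurface other than a union of round spheres, recovery holds with probability tending to one if and only if
$$k=o\Big(\big(n^3/\log^{d(d-3)}n\big)^{1/(d^2-d+3)}\Big).$$
Above this threshold the first Betti number diverges. The most accurate choices of $k$ lie above the threshold, so selecting a model for accuracy and selecting it for topology are incompatible in this family.

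## 1 Introduction

The topology of a decision boundary has been proposed as a guide for choosing architectures [3], regularizing classifiers [4], and matching trained models to datasets [1, 2]. These proposals rest on two hopes. One is that the topology of the true boundary can be read reliably from labeled samples. The other is that a good classifier has a boundary with the same topology.

Ramamurthy, Varshney and Mody [1] addressed the first hope with the labeled Čech complex. Building on [5], they gave conditions under which it recovers the homology of the boundary. These require two scale parameters to lie in ranges set by the unknown condition number, and they identify the choice of scale as an obstacle to automation. Li et al. [2] reduced the number of labels by active learning, with the same kind of parameters. Bobrowski, Mukherjee and Taylor [6] allow noisy labels and recover homology from the image of a map between two kernel estimates. All of these guarantees concern an auxiliary construction. The evidence in [1, 2] for the second hope is experimental.

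In this paper, we settle both questions for the $k$-nearest neighbor ($k$-NN) classifier with noise-free labels. This classifier is closely tied to [1]. The local scale used there is the distance to the $m$-th nearest point of a class, and the $(2m-1)$-NN boundary is exactly the set where the two classes have equal local scales.

For $k=1$ the decision region is the Voronoi approximation of a class. Its volume, surface area and face counts are well understood [7, 8]. Stelldinger and Köthe [9] showed that it has the correct topology for any dense sample in the plane, and the correct nesting of components in any dimension. The full topology can be wrong for arbitrarily fine cubic grids in $\mathbb R^3$ [9, 10]. Nearly flat simplices, called slivers, are a known obstruction to Delaunay-based reconstruction [11], and guarantees for piecewise linear level sets assume well-shaped simplices [12]. Random samples do produce slivers. We know of no earlier result giving the homology of the $k$-NN boundary of a random sample for $d\geq 3$, even for $k=1$.

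We make the following contributions. Write
$$\epsilon=(k/n)^{1/d},\qquad L=\log(1/\epsilon),\qquad \Lambda=k^{d-1}\epsilon^3L^{d-3}.$$

1. For $d\ge3$, the $k$-NN boundary is ambient isotopic to the true boundary with probability $1-O(\Lambda)$ (Theorem 1). Taking $k=1$ gives a parameter-free estimator of the isotopy type, and hence of the homology, under non-uniform sampling. A version holds for data on an unknown manifold, at a rate governed by the intrinsic dimension (Theorem 2).
2. The Euclidean bound is sharp, including its logarithm. Unless the boundary is a union of round spheres, the failure probability has order exactly $\min(1,\Lambda)$. When $\Lambda\to\infty$ there are at least order $\Lambda$ spurious handles (Theorem 3). In $\mathbb R^3$ the threshold is $k=n^{1/3}$.
3. For the same boundaries, every choice $k=o(n)$ with near-optimal test error gives polynomially many spurious handles. Every such choice with the correct topology is polynomially suboptimal in test error (Theorem 4).

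Labels are binary and are a function of the input, as they are when they come from a trained model. Estimators with a correctly tuned scale fail with exponentially small probability, and we do not improve on that rate. Standard tools are collected in the appendix.

## 2 Nearest Neighbor Boundary and Recovery Guarantees

In this section, we isolate the one kind of point configuration that can corrupt the topology and show that it is rare. Readers interested mainly in model selection need only Sections 2.1 and 2.2, the statement of Theorem 3, and Section 4.

### 2.1 Decision Boundary Manifold

Let $\mathcal M\subset\mathbb R^d$, $d\ge2$, be a nonempty compact $C^3$ hypersurface without boundary, possibly disconnected. It is the common boundary of two open classes $A_+$ and $A_-$ that partition its complement. Let $f$ be the signed distance to $\mathcal M$, positive on $A_+$. The sample consists of $n$ i.i.d. points with a density $p$, each labeled by its class. We assume that $p$ is positive and Lipschitz near $\mathcal M$, and assume nothing about it elsewhere.

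Choose $\tau>0$ so that the tube $\{|f|\le\tau\}$ has probability at most $1/2$, and on it $p$ is positive and Lipschitz and $f$ is $C^2$ [17]. In this tube $|\nabla f|=1$, the gradient is constant along normal segments, and $\|\nabla^2f\|\le K$ for some $K\geq1$. Fix a sufficiently small $r_1<\tau/10$.

Positive constants $c,C$ depend only on $\mathcal M$ and $p$, and may change from line to line. We write $\asymp$ for equality up to such constants. Throughout, $k=2m-1$ is odd and $k\le c_0n$ for a small constant $c_0$, so $\epsilon$ is as small as we need.

A sphere with center $z$ and radius $r$ is *small* if $|f(z)|\le3r_1$ and $r\le3r_1$. For such a sphere put
$$\nu=\nabla f(z),\qquad F(u)=f(z+ru)/r\quad(u\in S^{d-1}).$$
Write $u=\nu\cos\theta+\omega\sin\theta$ with $\omega\perp\nu$ a unit vector. Taylor's theorem and $\nabla f(z+r\nu\cos\theta)=\nu$ give
$$|F(u)-f(z)/r-\langle u,\nu\rangle|\le Kr/2,\qquad |\partial_\theta F+\sin\theta|\le Kr\sin\theta. \tag{1}$$
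Let $\sigma$ be surface measure on $S^{d-1}$. If $d\ge3$, then $\sin^{d-2}\theta\le2|\partial_\theta F|$, so
$$\sigma\{|F|\le b\}\le Cb\qquad\text{for all }b>0. \tag{2}$$

The expected class counts in the ball are $\mu_\pm(z,r)=n\int_{B(z,r)\cap A_\pm}p$. For $d\geq3$ they are $C^1$, with
$$\nabla_{(z,r)}\mu_\pm=nr^{d-1}\int_{\{\pm F>0\}}(u,1)\,p(z+ru)\,d\sigma(u). \tag{3}$$

### 2.2 Nearest Neighbor Boundary

**Definition 1.** Let $\rho_\pm(z)$ be the distance from $z$ to the $m$-th nearest sample point in $A_\pm$, and let $g=\rho_-^2-\rho_+^2$. The *$k$-NN boundary* is $\widehat{\mathcal M}=\{g=0\}$. For $z\in\widehat{\mathcal M}$, let $T(z)$ be the set of sample points at distance exactly $\rho_+(z)=\rho_-(z)$ from $z$.

The $k$-NN vote is $+$ where $g>0$ and $-$ where $g<0$. The function $g$ is continuous and piecewise affine. For $k=1$, $\widehat{\mathcal M}$ is the union of the Voronoi faces between opposite labels. If a class has fewer than $m$ sample points, we count the outcome as a failure of recovery.

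The set $T(z)$ contains both labels. Almost surely it is affinely independent for every $z$. When it has $d+1$ points we call it a *boundary simplex*. The open circumball of a boundary simplex contains between $m-d$ and $m-1$ points of each class.

**Definition 2.** A *weighting* of a finite labeled set $\{x_i\}$ is a vector $\lambda$ that is nonnegative with sum $1$ on the $+$ points, and nonpositive with sum $-1$ on the $-$ points. Put
$$Q(\lambda)=\min_{a:\lambda_a\ne0}\ \sum_i|\lambda_i|\,|x_i-x_a|^2>0.$$
The set is *twisted* if some weighting satisfies
$$\sum_i|\lambda_if(x_i)|+\Big|\sum_i\lambda_ix_i\Big|\le KQ(\lambda). \tag{4}$$

Thus the convex hulls of the two classes nearly touch, and the points responsible lie very close to $\mathcal M$. A superset of a twisted set is twisted.

### 2.3 Recovery Guarantees

**Sketch of the theory.** Lemma 1 confines $\widehat{\mathcal M}$ to a tube. Lemmas 2 and 3 show that it is isotopic to $\mathcal M$ unless a boundary simplex is twisted. Lemma 4 bounds the measure of twisted simplices on a sphere, and Lemma 5 lets us integrate over spheres. The resulting bound $\Lambda$ is the product of $(k/\epsilon)^{d-1}$, which accounts for the vertices of $\widehat{\mathcal M}$, and $\epsilon^{d+2}L^{d-3}$, which accounts for twisting.

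Let $\mathcal E$ be the event that every open ball of radius $r_1$ centered in $\{|f|\le r_1\}$ contains more than $k$ sample points. A finite $r_1/2$-net and the Chernoff bound give $\mathbb P(\mathcal E^c)\le Ce^{-cn}$.

**Lemma 1.** *Almost surely on $\mathcal E$, the following hold.*

1. *A closed ball that meets $\mathcal M$ and has at most $k$ sample points in its interior has radius less than $r_1$.*
2. *The sign of $g$ equals the sign of $f$ on $\{|f|\ge r_1\}$, and $|f|\le\rho_\pm<r_1$ on $\widehat{\mathcal M}$.*
3. *Every $T(z)$ is contained in a boundary simplex.*

*Proof.* A closed ball of radius at least $r_1$ containing $y\in\mathcal M$ contains a closed ball of radius $r_1$ that contains $y$. This proves item 1.

The ball about $z$ of radius $\min(\rho_+(z),\rho_-(z))$ has fewer than $k$ interior sample points. If it misses $\mathcal M$, it lies in one class and $g(z)$ has the sign of $f(z)$. Otherwise item 1 applies. This proves item 2.

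If $|T(z)|\le d$, there is a line through $z$ of points equidistant from $T(z)$. Move the center along this line, keeping the sphere through $T(z)$. Until the sphere meets another sample point, the interior counts do not change, so the center stays in $\widehat{\mathcal M}$ with $\rho_\pm$ equal to the radius. The radius tends to infinity, so by item 2 another point is met. At that moment the center is still in $\widehat{\mathcal M}$, by continuity, and its set $T$ is larger. Repeating proves item 3. ∎

Call $v$ an *ascent direction* at $z\in\widehat{\mathcal M}$ if $\langle v,\nabla f(z)\rangle>0$ and
$$\langle v,x-x'\rangle>0\qquad\text{for all }x\in T(z)\cap A_+,\ x'\in T(z)\cap A_-.$$
The next lemma uses the classical method of transverse vector fields [16].

**Lemma 2.** *If $g$ has the sign of $f$ on $\{|f|\ge r_1\}$ and every point of $\widehat{\mathcal M}$ has an ascent direction, then $\widehat{\mathcal M}$ is ambient isotopic to $\mathcal M$.*

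*Proof.* For $w\in\widehat{\mathcal M}$ near $z$ we have $T(w)\subseteq T(z)$. So an ascent direction at $z$ is also one at $w$. Combine these directions, and $\nabla f$ away from $\widehat{\mathcal M}$, by a partition of unity. After normalizing, we get a $C^1$ field $V$ with $\langle V,\nabla f\rangle=1$ that is an ascent direction everywhere on $\widehat{\mathcal M}$. Its flow identifies $\{|f|\le r_1\}$ with $\mathcal M\times[-r_1,r_1]$.

At each point $w$ near $z\in\widehat{\mathcal M}$, the value $g(w)$ equals $|w-x'|^2-|w-x|^2$ for some $x\in T(z)\cap A_+$ and $x'\in T(z)\cap A_-$. These affine functions vanish at $z$ and have gradients $2(x-x')$. Hence along a flow line $g$ passes from negative to positive at each zero. It is negative at the bottom of the line and positive at the top, so it has exactly one zero.

Thus $\widehat{\mathcal M}$ is the graph of a function $\mathcal M\to(-r_1,r_1)$. The function is continuous because its graph is compact. Sliding along flow lines, with endpoints fixed, gives the isotopy. ∎

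**Lemma 3.** *Suppose that points on a small sphere with center $z$ have a weighting with*
$$\sum_i\lambda_ix_i=-t\,\nabla f(z),\qquad t\ge0. \tag{5}$$
*Then they are twisted. In particular, on $\mathcal E$, if $z\in\widehat{\mathcal M}$ has no ascent direction, then $T(z)$ is twisted.*

*Proof.* Expand $f$ at any $x_a$. Since $\sum\lambda_i=0$ and $\langle\nabla f(x_a),\nabla f(z)\rangle\ge1/2$,
$$\sum_i|\lambda_if(x_i)|=\sum_i\lambda_if(x_i)\le-\frac t2+\frac K2\sum_i|\lambda_i|\,|x_i-x_a|^2.$$
This implies (4).

If there is no ascent direction, Gordan's alternative gives a nontrivial nonnegative combination of $\nabla f(z)$ and the vectors $x-x'$ that vanishes. Some $x-x'$ has a positive coefficient. Collecting terms and normalizing gives (5). ∎

Let $\Delta(\mathbf u)$ be the volume of the simplex with vertices $\mathbf u=(u_0,\dots,u_d)$.

**Lemma 4.** *For $d=2$, no triple on a small circle is twisted. For $d\ge3$, every small sphere satisfies*
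$$\int\Delta(\mathbf u)\,\mathbf 1\{(z+ru_i)_{i=0}^d\text{ is twisted}\}\,d\sigma^{d+1}(\mathbf u)\le Cr^{d+2}\log^{d-3}(1/r).$$

*Proof.* Take a weighting satisfying (4) and put $q=Q(\lambda)/r^2\in(0,8]$. Then
$$\sum_i|\lambda_iF(u_i)|+\Big|\sum_i\lambda_iu_i\Big|\le Krq. \tag{6}$$

*Four weights are large.* Let $a$ be the heaviest $+$ point. Let $q_\pm$ be the sum of $|\lambda_i||u_i-u_a|^2$ over the $\pm$ points. Since the $u_i$ are unit vectors,
$$q_+-q_-=-2\Big\langle\sum_i\lambda_iu_i,u_a\Big\rangle.$$
Therefore $q\le q_++q_-\le2q_++2Krq$, and so $q_+\ge q/4$. It follows that a second $+$ point has weight at least $q/(16d)$. The same holds for the $-$ points. So at least four indices have $|\lambda_i|\ge cq$, which settles $d=2$.

*Discretizing the weights.* Consider tuples with $\bar q/2<q\le\bar q$, where $\bar q\le8$ is a power of two, and set $\delta=Kr\bar q$. At the cost of a constant factor we may relabel so that
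$$|\lambda_0|=\max_i|\lambda_i|\geq 1/d,\qquad |\lambda_1||u_1-u_0|^2\ge q/d,\qquad |\lambda_2|,|\lambda_3|\ge c\bar q.$$
In particular $|\lambda_1|\ge c\bar q$ and $|u_1-u_0|\ge c\sqrt{\bar q}$. By (6), $u_0$ is within $C\delta$ of the affine hull of the other points, so $\Delta(\mathbf u)\le C\delta$.

Multiply $\lambda$ by a number in $[1,2)$ so that $|\lambda_2|$ becomes a power of two. For $i\ge3$, round $\lambda_i$ toward zero to $j_i\delta$ with $j_i\in\mathbb Z$. Fix $\lambda_2$ and the $j_i$. The vector
$$b=\lambda_2(u_2-u_1)+\sum_{i\ge3}j_i\delta\,(u_i-u_1)$$
does not involve $u_0$, and (6) gives $|\lambda_0(u_0-u_1)+b|\le C\delta$. So $b$ determines the unit direction $e$ of $u_0-u_1$, up to sign, to within $C\delta/\sqrt{\bar q}$. Since $u_0=u_1-2\langle u_1,e\rangle e$, the point $u_0$ lies in a cap of radius $C\delta/\sqrt{\bar q}$ determined by the other points.

Also by (6), $|F(u_1)|,|F(u_2)|\le C\delta/\bar q$, and $|F(u_i)|\le2/|j_i|$ whenever $j_i\ne0$. Integrate over $u_0$ first and then apply (2). The measure of these tuples is at most
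$$C\Big(\frac{\delta}{\sqrt{\bar q}}\Big)^{d-1}\Big(\frac\delta{\bar q}\Big)^2\prod_{i=3}^d\frac1{1+|j_i|}.$$

*Summing.* There are at most $C\log(16/\bar q)$ choices of $\lambda_2$. Since $c\bar q/\delta\le1+|j_3|\le C/\delta$, the sum over $j_3$ contributes $C\log(16/\bar q)$. Each of the other $d-3$ sums contributes $C\log(1/\delta)$. Including the factor $\Delta$, the total for this $\bar q$ is at most
$$Cr^{d+2}\log^{d-3}(1/r)\cdot\bar q^{(d+1)/2}\log^{d-1}(16/\bar q).$$
This is summable over powers of two $\bar q\le8$. ∎

**Lemma 5.** *Let $d\ge3$, fix $\eta\in(0,1)$, and let $r_1$ be small in terms of $\eta$. For $y\in\mathcal M$, the map*
$$(t,r)\mapsto(\mu_+,\mu_-)\big(y+t\nabla f(y),r\big)$$
*is injective on $\{|t|\le(1-\eta)r,\ 0<r\le r_1\}$. Its Jacobian there is $\asymp n^2r^{2d-2}$.*

*Proof.* By (3), the Jacobian is
$$n^2r^{2d-2}\int_{F(u)>0}\int_{F(u')<0}\langle u-u',\nu\rangle\,p(z+ru)\,p(z+ru')\,d\sigma(u')\,d\sigma(u).$$
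By (1), the inner product is at least $-Kr$ everywhere. It is at least $\eta/2$ on a set whose measure is bounded below in terms of $\eta$. This proves the estimate for all small spheres with $|t|\le(1-\eta)r$.

Two points with the same image lie on a level curve $r=r(t)$ of $\mu_++\mu_-$. Comparing nested balls shows that $r(t)$ is $1$-Lipschitz. Hence the functions $(1-\eta)r(t)\pm t$ are monotone, and the curve between the two points consists of small spheres with $|t|\le(1-\eta)r$. The Jacobian is positive there, so $\mu_+$ strictly increases along the curve. The two points therefore coincide. ∎

**Theorem 1.** *For $d\ge3$,*
$$\mathbb P\big(\widehat{\mathcal M}\text{ is not ambient isotopic to }\mathcal M\big)\le C\Lambda.$$
*For $k=1$ this is $O(n^{-3/d}\log^{d-3}n)$, and it improves to $O(n^{-3/d})$ when $d=3$. If $d=2$, or if $\mathcal M$ is a union of round spheres, the probability is at most $Ce^{-cn}$.*

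*Proof.* By Lemmas 1–3, a failure on $\mathcal E$ requires a twisted boundary simplex. For $d=2$ there is none, by Lemma 4.

If $\mathcal M$ is a union of round spheres, the ball at $z\in\widehat{\mathcal M}$ meets only one of them, with center $o$ say. On a sphere centered at $z$, the function $|x-o|^2$ is affine in $\langle x,\nabla f(z)\rangle$. So $\nabla f(z)$ is an ascent direction, and there is no failure on $\mathcal E$.

For the general bound, count the twisted $(d+1)$-tuples whose circumsphere has $|f(z)|\le r<r_1$ and encloses between $m-d$ and $m-1$ points of each class. This count depends only on the sample in the tube. By (A3), we may replace the sample by a Poisson process of intensity $np$.

Put $\pi(x)=\mathbb P(m-d\le\mathrm{Poi}(x)\le m-1)$ and $\mu=\mu_++\mu_-\asymp nr^d$. Considering $r\le\epsilon$ and $r\ge\epsilon$ separately shows that
$$n^{d-1}r^{d^2-d+3}\log^{d-3}(1/r)\le C\Lambda\big(1+(\mu/k)^d\big).$$
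By (A2) and Lemma 4, in normal coordinates $z=y+t\nabla f(y)$, the expected count is at most
$$C\Lambda\int_{\mathcal M}\iint_{|t|\le r\le r_1}\big(1+(\mu/k)^d\big)\,\pi(\mu_+)\pi(\mu_-)\,n^2r^{2d-2}\,dt\,dr\,dy. \tag{7}$$

Choose $\eta$, and then $r_1$, so small that $\min(\mu_+,\mu_-)\le\mu/10$ when $|t|>(1-\eta)r$. In that region the Chernoff bound gives $\pi(\mu_+)\pi(\mu_-)\le Ce^{-c\mu}$, because the two counts must differ by at most $d$. Its contribution to the inner integral is at most
$$C\int_0^\infty\big(1+(nr^d)^d\big)e^{-cnr^d}n^2r^{2d-1}\,dr\le C.$$

In the remaining region, use Lemma 5 to take $(\mu_+,\mu_-)$ as variables. The function $\pi$ is a sum of at most $d$ gamma densities with shape at most $m$. Hence
$$\iint\big(1+(\mu/k)^d\big)\pi(\mu_+)\pi(\mu_-)\,d\mu_+d\mu_-\le C.$$
So (7) is at most $C\Lambda$. Markov's inequality and $e^{-cn}\le C\Lambda$ finish the proof. ∎

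*Remark.* The rate $O(n^{-3/d})$ quoted for $k=1$ in the abstract suppresses the factor $\log^{d-3}n$. Theorem 3 shows that this factor is really present for $d\ge4$.

### 2.4 Data on a Manifold

The classifier uses only Euclidean distances, so it can be applied to data on an unknown submanifold. We do not claim that the exponent in the next theorem is sharp.

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^N$ be a smooth compact $d$-manifold without boundary, $d\ge2$. Let labels be the signs of a smooth function $f:\mathcal X\to\mathbb R$ with $0$ as a regular value, and let $\mathcal M=f^{-1}(0)\neq\emptyset$. Suppose that the sampling density on $\mathcal X$ is bounded above and away from zero. Then $\widehat{\mathcal M}\cap\mathcal X$ is ambient isotopic to $\mathcal M$ in $\mathcal X$, except with probability at most*
$$C(k+\log n)^{d+1+2/d}\,n^{-2/d}\log^{d-1}n,$$
*where $C$ depends on $\mathcal X$, $f$ and the density. This tends to zero if $k\le n^a$ with $a<2/(d^2+d+2)$.*

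*Proof.* Let $r=(C_1(k+\log n)/n)^{1/d}$ with $C_1$ large. We may assume that $r$ is small. By a net and the Chernoff bound, with probability at least $1-1/n$ every $r$-ball centered on $\mathcal X$ contains at least $k$ sample points. Then $\min(\rho_+,\rho_-)\le r$ on $\mathcal X$, and $g$ has the sign of $f$ where $|f|\ge Cr$. The proof of Lemma 2 applies on $\mathcal X$ with tangent ascent directions.

Suppose that $z$ has no such direction, and let $P$ be orthogonal projection onto $T_z\mathcal X$. Gordan's alternative gives a weighting of $T(z)$ with $\sum\lambda_iPx_i=-t\nabla f(z)$ and $t\ge0$. The vectors $\lambda$ with the correct signs, zero sum, and $\sum\lambda_iPx_i$ parallel to $\nabla f(z)$ form a cone. It is cut from an orthant by $d$ linear equations, and $t$ is linear on it. Passing to an extreme ray with $t\ge0$, we may assume that at most $d+1$ weights are nonzero.

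Cover $\mathcal M$ by finitely many charts $\phi$ whose last coordinate is $f$. Near $z$, the map $\phi\circ P^{-1}$ is bi-Lipschitz with bounded second derivatives. The expansion in Lemma 3 gives $\sum|\lambda_if(x_i)|+t\le CQ(\lambda)$. Expanding $\phi\circ P^{-1}$ then gives $|\sum\lambda_i\phi(x_i)|\le CQ(\lambda)$.

The points lie in one of $Cr^{1-d}$ fixed coordinate balls of radius $Cr$ centered on $\mathcal M$. Center that ball at the origin and divide by $r$. We obtain bounded vectors $v_i$ with
$$\sum_i|\lambda_i||v_{i,d}|+\Big|\sum_i\lambda_iv_i\Big|\le Crq,\qquad q=\min_{a:\lambda_a\ne0}\sum_i|\lambda_i||v_i-v_a|^2.$$

As in Lemma 4, suppose $\bar q/2<q\le\bar q$, put $\delta=Cr\bar q$, and relabel so that $|\lambda_0|$ is largest and $|\lambda_1|\ge c\bar q$. Rescale $|\lambda_1|$ to a power of two and round $\lambda_i$ to $j_i\delta$ for $i\ge2$. Since $\sum_{i\ge1}\lambda_i(v_i-v_0)=O(\delta)$, the other points confine $v_0$ to a ball of radius $C\delta$. These tuples have measure at most
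$$C\delta^d(\delta/\bar q)\prod_{i\ge2}(1+|j_i|)^{-1}.$$
Summing over $\lambda_1$, the $j_i$ and $\bar q$ gives $Cr^{d+1}\log^{d-1}(1/r)$. The expected number of such tuples in the sample is therefore at most $Cr^{1-d}(nr^d)^{d+1}r^{d+1}\log^{d-1}n$, which is the stated bound. ∎

## 3 Spurious Handles and the Sharp Threshold

In this section, we return to $\mathbb R^d$ and show that Theorem 1 cannot be improved. We construct a local configuration that forces a handle, and count its occurrences by the second moment method. Assume that $d\ge3$ and that some component of $\mathcal M$ is not a round sphere.

### 3.1 Notation

A compact connected hypersurface whose points are all umbilic is a round sphere. So at some $y^*\in\mathcal M$, the Hessian of $f$ has tangent eigenvectors $e_1,e_2$ with eigenvalues $\kappa_1>\kappa_2$. Complete them to an orthonormal basis with $e_d=\nabla f(y^*)$. The *reference directions* are
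$$\omega_0^*=e_1,\quad\omega_1^*=-e_1,\quad\omega_2^*=e_2,\quad\omega_3^*=-e_2,\quad\omega_i^*=e_{i-1}\ \ (4\le i\le d).$$
Their affine dependence, unique up to scale, is $\lambda^*=(\frac12,\frac12,-\frac12,-\frac12,0,\dots,0)$.

Choose a small $\gamma>0$ depending only on $d$. Then choose small constants $\alpha$, $\alpha_1$ and $c_0$, in this order. Put
$$s=\alpha_1\epsilon/k,\qquad I=\epsilon^{d+2}L^{d-3},$$
and note that $n\epsilon^{d-1}s=\alpha_1$.

For $y\in\mathcal M$ within $\alpha_1$ of $y^*$, define $r_y\asymp\epsilon$ by $np(y)\,\mathrm{vol}\,B(0,r_y)=2m$. The *patch* at $y$ is the set of spheres $(z,r)$ with $|z-y|\le\alpha_1\epsilon$ and $|r-r_y|\le\alpha_1\epsilon$. Equations (1) and (3) and the Lipschitz property of $p$ give the following approximation.

**(H)** On a patch, the functions $\mu_\pm/m$ of the variables $(z-y,r)/r_y$ are within $O(\epsilon)$, in $C^1$, of the corresponding smooth functions for the tangent half-spaces at $y$ and the constant density $p(y)$.

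Consider a tuple $x_i=z+ru_i$, $0\le i\le d$, on a sphere of the patch, with $u_i=\nu\cos\theta_i+\omega_i\sin\theta_i$ and $|u_i-\omega_i^*|\le\alpha$. The projections $\omega_i\sin\theta_i$ have a unique affine dependence $\lambda$ with $\lambda_0+\lambda_1=1$. It satisfies $\lambda=\lambda^*+O(\alpha)$.

**Definition 3.** Such a tuple is a *candidate* if:

1. $|\mu_\pm(z,r)-m|\le\sqrt m$;
2. $\lambda_i\le-\epsilon^\gamma$ for all $i\ge2$, and any $d-2$ of the $\omega_i$ form a matrix with least singular value at least $\epsilon^\gamma$;
3. $0<\lambda_iF(u_i)\le\alpha r$ for all $i$.

A candidate made of sample points is a *handle* if, in addition:

4. its open circumball contains exactly $m-1$ sample points of each class;
5. the shell $\{x:\big||x-z|-r\big|\le100s\}$ contains exactly two other sample points $x_\pm=z+ru_\pm$, and they satisfy
$$|u_\pm\mp\nu|\le\alpha,\qquad t_\pm:=\frac{|x_\pm-z|^2-r^2}{2r}\in[s,2s].$$

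The points $x_0,x_1,x_+$ have label $+$, and $x_2,\dots,x_d,x_-$ have label $-$. By the definition of $\lambda$, we have $\sum\lambda_iu_i=-h\nu$ for some $h$. A second-order expansion gives
$$\sum_i\lambda_iF(u_i)=-h+\frac r2\big(\kappa_1-\kappa_2+O(\alpha)\big).$$
By condition 3, every candidate therefore satisfies
$$\sum_i\lambda_iu_i=-h\nu,\qquad h\asymp\epsilon,\qquad\Delta(\mathbf u)\asymp\epsilon. \tag{8}$$
The last estimate holds because $\omega_1^*,\dots,\omega_d^*$ are affinely independent. By Lemma 3, candidates are twisted. Geometrically, the $+$ edge passes underneath the $-$ face, although the $+$ class lies above $\mathcal M$.

### 3.2 Handles Create Homology

Let $\beta_1$ denote the first Betti number with rational coefficients.

**Lemma 6.** *On $\mathcal E$, if the sample has $N$ handles, then $\beta_1(\widehat{\mathcal M})\ge\beta_1(\mathcal M)+cN$.*

*Proof.* Fix a handle. For $|w|\le40s$, conditions 4 and 5 imply that $\rho_\pm(z+w)$ is the distance to the nearest $\pm$ point among the $d+3$ points of the shell. The nearest point is the one with the largest score, where the scores are
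$$a_i=\langle u_i,w\rangle\quad(0\le i\le d),\qquad a_\pm=\langle u_\pm,w\rangle-t_\pm.$$
Measure $w$ and the scores in units of $s$. Use the linear coordinates
$$\xi=a_0-a_1,\qquad\xi'=(a_i-a_2)_{i=3}^d,\qquad w_\nu=\langle w,\nu\rangle.$$
They are $O(\alpha)$-close to the coordinates given by the reference directions. Let $b=1/(10d)$. On the box $|\xi|,|\xi'|_\infty\le b$, $|w_\nu|\le3$, we have
$$|w|<4,\qquad|a_i|\le\tfrac14,\qquad|a_\pm-(\pm w_\nu-t_\pm)|\le\tfrac18.$$
By (8), $\sum\lambda_ia_i=-hw_\nu$.

Let $\Gamma_+$ be the boundary of the rectangle
$$\{\xi'=0,\ |\xi|\le b,\ -b\le w_\nu\le3\}.$$
On it $a_2=\dots=a_d$ and $a_-<-1/4$. Since $\lambda_0,\lambda_1\geq1/3$,
$$\max(a_0,a_1)-a_2\ge|\xi|/3-hw_\nu.$$
This is positive on the bottom and sides. On the top, $a_+>1/4$. So $g>0$ on the loop $\Gamma_+$.

Let $\Gamma_-$ be the boundary of the $(d-1)$-dimensional box
$$\{\xi=0,\ |\xi'|_\infty\le b,\ -3\le w_\nu\le b\}.$$
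On it $a_0=a_1$ and $a_+<-1/4$. By condition 2,
$$\max_{2\le i\le d}a_i-a_0\ge\epsilon^\gamma|\xi'|_\infty+hw_\nu.$$
This is positive on the top. It is positive on the sides because $h\le C\epsilon$. On the bottom, $a_->1/4$. So $g<0$ on the $(d-2)$-sphere $\Gamma_-$.

The loop $\Gamma_+$ crosses the box bounded by $\Gamma_-$ exactly once, transversally, at $w_\nu=-b$. The two cycles therefore have linking number $\pm1$. Both lie in $B(z,4s)$.

If another handle has its center within $8s$ of $z$, its radius equals $\rho_\pm$ at that center. Its points are then among the $d+3$ points of the first shell. There are boundedly many such handles, so we can select $cN$ handles with disjoint balls $B(z,4s)$. Cycles in different balls are unlinked. Hence the selected loops $\Gamma_+$ are linearly independent in $H_1(\widehat A_+)$, where $\widehat A_\pm=\{\pm g\ge0\}$.

By Lemma 1,
$$\{\pm f\ge r_1\}\subset\widehat A_\pm\subset\{\pm f\ge-r_1\}.$$
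The composite inclusion is a homotopy equivalence, and both outer sets are homotopy equivalent to $\overline{A_\pm}$. So $H_1(\widehat A_\pm)\to H_1(\{\pm f\ge-r_1\})$ is onto. The loops $\Gamma_+$ lie in the kernel, since each lies in a ball inside $\{|f|<r_1\}$. Thus
$$\beta_1(\widehat A_+)\ge\beta_1(\overline{A_+})+cN,\qquad\beta_1(\widehat A_-)\ge\beta_1(\overline{A_-}).$$
The sets $\widehat A_\pm$ are polyhedra covering $\mathbb R^d$. The Mayer–Vietoris sequence gives $\beta_1(\widehat{\mathcal M})=\beta_1(\widehat A_+)+\beta_1(\widehat A_-)$, and likewise for $\mathcal M$. ∎

### 3.3 Counting Handles

In this subsection the sample is a Poisson process of intensity $np$. Let $N_y$ be the number of handles in the patch at $y$.

**Lemma 7.** $\mathbb EN_y\ge ck^{d-1}I$.

*Proof.* Fix a sphere of the patch that satisfies condition 1. We first show that
$$\int\Delta(\mathbf u)\,\mathbf 1\{\text{candidate}\}\,d\sigma^{d+1}\ge cI. \tag{9}$$
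Take unit vectors $\omega_i\perp\nu$ within $\alpha/2$ of $\omega_i^*$. Let $\bar\lambda$ be their affine dependence, with $\bar\lambda_0+\bar\lambda_1=1$. Let $\Omega$ be the set of such tuples that satisfy the singular value condition and have $\bar\lambda_i\le-\epsilon^{\gamma/d}$ for $i\ge4$.

For a tuple in $\Omega$, choose each $\theta_i$ so that $0<\bar\lambda_iF(u_i)\le\alpha r/2$. By (1), this is an interval of length at least $c\epsilon/|\bar\lambda_i|$. On it $\cos\theta_i=-f(z)/r+O(\epsilon^{1/2})$. So $|u_i-\omega_i^*|\le\alpha$, and the numbers $\sin\theta_i$ agree up to $O(\epsilon^{1/2})$. It follows that $\lambda=\bar\lambda+O(\epsilon^{1/2})$ and $\lambda_i/\bar\lambda_i\in[1/2,2]$. We have therefore produced a candidate. By (8), the left side of (9) is at least
$$c\epsilon^{d+2}\int_\Omega\prod_{i=4}^d|\bar\lambda_i|^{-1}\,d\omega.$$

For $d=3$ this proves (9). For $d\geq4$, consider the map $\omega\mapsto(\bar\lambda_4,\dots,\bar\lambda_d)$, identifying $\nu^\perp$ with $e_d^\perp$ by a small rotation. It vanishes at the reference directions. It is a submersion there, since moving $\omega_0$ toward $e_{i-1}$ changes only its $i$-th component, at rate $-1/2$. So the image of $d\omega$ has density bounded below near $0$.

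Without the singular value condition, the last integral is thus at least $cL^{d-3}$. That condition fails only if some $\omega_i$ is within $C\epsilon^\gamma$ of the span of $d-3$ others, which has measure $O(\epsilon^\gamma)$. It removes at most $C\epsilon^{\gamma-\gamma(d-3)/d}=C\epsilon^{3\gamma/d}$ from the integral. This proves (9).

Next, restrict to spheres with $|\mu_\pm-m|\le c_1\sqrt m$, where $c_1$ is small. The half-space map in (H) takes $(t/r_y,r/r_y)=(0,1)$ to $(1,1)$ and is a local diffeomorphism there. So over each base point of $\mathcal M$ within $\alpha_1\epsilon/2$ of $y$, all these values of $(\mu_+,\mu_-)$ are attained in the patch. By Lemma 5, these spheres have Lebesgue measure at least
$$c\epsilon^{d-1}\frac{m}{n^2\epsilon^{2d-2}}\ge\frac{c\epsilon^{d+1}}k.$$

For each of them, the shell has expected count $O(\alpha_1)$, and the two regions for $x_\pm$ have expected counts at least $c$. The ball inside the shell contains exactly $m-1$ points of each class with probability at least $c/m$, by Stirling's formula. So conditions 4 and 5 hold with probability at least $c/k$. Now (A2) gives
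$$\mathbb EN_y\ge c\,n^{d+1}\epsilon^{d^2-1}\cdot I\cdot\frac{\epsilon^{d+1}}k\cdot\frac1k=ck^{d-1}I.\qquad∎$$

For the second moment we must control handles that share points. Tile $(z,r)$-space by cubes of side $s$. Fix a patch, a sphere in it, and $d+1-l$ points, where $1\le l\le d+1$. Call a cube $E$ *admissible* if it contains the sphere of some candidate of the patch that includes these points. Let $D_E$ be its distance from the fixed sphere in $(z,r)$-space, in units of $s$. Set
$$b_1=\tfrac12,\qquad b_2=1,\qquad b_l=l-2+\tfrac1{d+2}\quad(3\le l\le d).$$

**Lemma 8.** *For $l\le d$,*
$$\sum_{E\text{ admissible}}(1+D_E)^{-1}\le C\epsilon^{-2(d+1)\gamma}k^{b_l}.$$
*For $l=d+1$, the sum is at most $Ck^{d-1}$, and there are at most $Ck^d$ admissible cubes.*

*Proof.* Use the variable $(z,r)/s$, in which the patch has diameter $O(k)$.

If $l\le2$, the center lies in an $l$-dimensional affine space and the radius is a Lipschitz function of it. At most $C(1+D)^l$ admissible cubes have $D_E\le D$. The sum is therefore at most $C\log(2k)$ for $l=1$, and $Ck$ for $l=2$.

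For $l\ge3$, let $\Psi$ be the map whose components are $\mu_+$, $\mu_-$, and $(|z-x_i|-r)/s$ for each fixed point $x_i$. By (H), the gradients of $\mu_\pm$ are within $O(\epsilon)$ of a uniformly well-conditioned basis of the plane spanned by $(\nu,0)$ and $(0,1)$. At a candidate, the other gradients are $-(u_i,1)$. Modulo that plane they equal $-\omega_i\sin\theta_i$. There are at most $d-2$ of them, so condition 2 shows that $D\Psi$ has least singular value at least $c\epsilon^\gamma$.

By (H), $D\Psi$ varies by $O(\delta+\epsilon)$ over distance $\delta k$. Cover the patch by $C\epsilon^{-(d+1)\gamma}$ convex pieces of diameter $c_2\epsilon^\gamma k$, with $c_2$ small. In a piece containing the sphere of a candidate, let $\ell$ be orthogonal projection onto the kernel of $D\Psi$ at that sphere. This kernel has dimension $l-2$. The map $(\Psi,\ell)$ multiplies distances in the piece by at least $c\epsilon^\gamma$. So the preimage of a unit cube meets at most $C\epsilon^{-(d+1)\gamma}$ cubes of the tiling.

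On the candidates in question, $\Psi$ takes values in $[m-\sqrt m,m+\sqrt m]^2\times\{0\}$, which is covered by $Ck$ unit cubes. Also, $\ell$ is $1$-Lipschitz. The sum is therefore at most
$$C\epsilon^{-2(d+1)\gamma}\,k\sum_{v\in\mathbb Z^{l-2},\ |v|\le Ck}(1+|v|)^{-1}.$$
The last sum is $O(\log 2k)$ for $l=3$ and $O(k^{l-3})$ for $l\ge4$.

If $l=d+1$, there are no fixed points and the least singular value is at least $c$. The same argument then has no powers of $\epsilon$. It gives $Ck^{d-1}$ for the sum and $Ck^d$ for the number of cubes. ∎

**Lemma 9.** $\mathbb EN_y^2\le Ck^{d-1}I\,(1+k^{d-1}I)$.

*Proof.* We combine three estimates.

*Candidates in a cube.* By (A2) and Lemma 4, the expected number of candidates with sphere in a given cube is at most
$$Cn^{d+1}\epsilon^{d^2-1}s^{d+1}I\le CI.$$
Condition 4 has probability at most $C/k$, so Lemma 8 gives $\mathbb EN_y\le Ck^{d-1}I$.

*Completions in a cube.* Put $\vartheta=\epsilon^{1-\gamma}$. Fix $d+1-l$ points, where $1\le l\le d$. We claim that their completions to a candidate with sphere in a given cube have intensity measure at most $C\vartheta^{l+1}$.

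Each new point is within $Cs$ of a fixed sphere, and conditions 2 and 3 give $|f|\le C\epsilon\vartheta$ there. By (2), this region has intensity at most $C\vartheta$.

For the last new point we gain another factor $\vartheta$. Let $\Pi$ be the hyperplane through the other $d$ points. By (8) and condition 2, the last point is within $C\epsilon\vartheta$ of $\Pi$. Take two spheres of the cube through those $d$ points. Their functions $|x-z|^2-r^2$ differ by an affine function that vanishes on $\Pi$ and has gradient $O(s)$. So the last point lies within $Cs\vartheta$ of one fixed such sphere. By (2), its region has intensity at most $C\vartheta^2$. This proves the claim.

*Joint counts.* Let $B=B(z,r)$ and $\tilde B=B(\tilde z,\tilde r)$ be balls of the patch whose parameters are at distance $Ds$. In direction $u$ from $z$, their boundaries are separated by
$$\langle\tilde z-z,u\rangle+\tilde r-r+O(\alpha_1|\tilde z-z|).$$
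On each cap $\{\pm\langle u,\nu\rangle\ge1/2\}$, the $L^1$ norm of an affine function is comparable to the norm of its coefficients. Hence $B\triangle\tilde B$ has expected count at least $cD$ in each class.

For each class, one of $B\setminus\tilde B$ and $\tilde B\setminus B$ carries at least half of this. First prescribe the count in the other ball, and then in this difference. A Poisson variable of mean $x$ takes any given value with probability at most $C(1+x)^{-1/2}$. So any prescribed class counts in both balls have joint probability at most $Ck^{-1}(1+D)^{-1}$.

*Conclusion.* Distinct handles have distinct point sets, since the reference directions determine the order. Apply the Mecke formula to pairs of distinct handles, grouped by the number $l$ of points of the second that are not in the first. The first candidate has total intensity at most $Ck^dI$. Drop condition 5 and use the three estimates with Lemma 8:
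$$\mathbb EN_y(N_y-1)\le Ck^{d-1}I\Big(k^{d-1}I+\sum_{l=1}^dk^{b_l}\epsilon^{l+1-3(d+1)\gamma}\Big).$$
We have $b_l\le d-1$ and $(l+1)(d-1)>b_l(d+2)$. For $l\ge3$ the difference in the second inequality is $3(d-l)+2$, and for $l=1,2$ it is positive because $d\ge3$. So for small $\gamma$, each term of the sum is at most
$$(k^{d-1}\epsilon^{d+2})^{b_l/(d-1)}\le1+k^{d-1}I.\qquad∎$$

### 3.4 The Threshold

We now return to the i.i.d. sample and state the main result.

**Theorem 3.** *Let $d\ge3$, and suppose that $\mathcal M$ is not a union of round spheres. For all odd $k\le c_0n$,*
$$c\min(1,\Lambda)\le\mathbb P\big(\beta_1(\widehat{\mathcal M})>\beta_1(\mathcal M)\big)\le\mathbb P\big(\widehat{\mathcal M}\text{ is not ambient isotopic to }\mathcal M\big)\le C\Lambda,$$
*and*
$$\mathbb P\big(\beta_1(\widehat{\mathcal M})\ge\beta_1(\mathcal M)+c\Lambda\big)\ge1-C/\Lambda-C\epsilon^{d-1}.$$
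*Consequently, for $k=o(n)$ and*
$$k^*=\big(n^3/\log^{d(d-3)}n\big)^{1/(d^2-d+3)},$$
*the probability of isotopy tends to $1$ if and only if $k/k^*\to0$. It tends to $0$ if $k/k^*\to\infty$. The same statements hold for the probability of having the correct homology.*

*Proof.* The upper bound is Theorem 1.

Choose $\asymp\epsilon^{1-d}$ points $y$ near $y^*$ whose balls $B(y,2r_y)$ are disjoint, and let $N=\sum_yN_y$. For the Poisson process the $N_y$ are independent. Since $\epsilon^{1-d}k^{d-1}I=\Lambda$, Lemmas 7 and 9 give
$$\mathbb EN\ge c\Lambda,\qquad\operatorname{Var}N\le C(\Lambda+\epsilon^{d-1}\Lambda^2).$$
The Cauchy–Schwarz and Chebyshev inequalities yield
$$\mathbb P(N\ge1)\ge c\min(1,\Lambda),\qquad\mathbb P(N<c\Lambda)\le C/\Lambda+C\epsilon^{d-1}.$$

The variable $N$ depends only on a region of probability $O(\epsilon)$. By (A3), the second bound transfers to the i.i.d. sample. The first transfers with an additive loss $Ce^{-c/\epsilon}$, since $\sqrt n\geq1/\epsilon$. This loss and $\mathbb P(\mathcal E^c)$ are negligible compared with both $\epsilon^3\le\Lambda$ and $\epsilon^{d-1}$. Lemma 6 now gives the two displayed inequalities.

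Finally, if $k\le\sqrt n$, then $L\asymp\log n$ and $\Lambda^d\asymp(k/k^*)^{d^2-d+3}$. If $k>\sqrt n$, both $\Lambda$ and $k/k^*$ tend to infinity. ∎

For example, in $\mathbb R^3$ the failure probability has order $\min(1,k^3/n)$, even when $\mathcal M$ is a non-spherical ellipsoid.

## 4 Model Selection

We now compare the values of $k$ that give the correct topology with those that give the smallest error. Let $R_n(k)$ be the probability that the $k$-NN rule misclassifies a new point drawn from $p$. Let $R_n^*$ be its minimum over odd $k$. The next lemma is a standard bias–variance calculation, included for completeness.

**Lemma 10.** *We have $R_n(k)\le C(\epsilon/\sqrt k+\epsilon^2)$. If $k\le n^{2/(d+2)}$, then $R_n(k)\ge c\epsilon/\sqrt k$.*

*Proof.* Fix a test point $z$. Put $t=|f(z)|$, and let $W$ be the distance to its $(k+1)$-th nearest neighbor. Given $W$, the $k$ nearest neighbors are i.i.d. from $p$ conditioned on $B(z,W)$. There is no error if $W\le t$. By Lemma 1, an error on $\mathcal E$ requires $t<W<r_1$.

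In that case, the bound on $\nabla^2f$ and the Lipschitz property of $p$ show that each vote is correct with probability
$$\tfrac12+\varphi(t/W)+O(W).$$
Here $\varphi(x)\asymp x$ is the fraction of the unit ball between heights $0$ and $x$. By Hoeffding's inequality, the conditional error is at most
$$\mathbf 1\{t\le CW^2\}+\exp(-ckt^2/W^2).$$
This bound increases with $W$. The Chernoff bound gives $\mathbb P(x\epsilon<W<r_1)\le Ce^{-cx}$, uniformly for $t<r_1$. So we may replace $W$ by $\epsilon$ times a fixed variable with an exponential tail. Integrating over $t$ and adding $\mathbb P(\mathcal E^c)$ proves the upper bound.

If $k\le n^{2/(d+2)}$, then $\epsilon\le k^{-1/2}$. Take $t\le c_3\epsilon/\sqrt k$ with $c_3$ small. With probability at least $1/2$ we have $W\asymp\epsilon$. Each vote is then correct with probability within $\min(1/4,C/\sqrt k)$ of $1/2$. The majority is wrong with probability at least $c$, by the Berry–Esseen theorem for large $k$ and directly for bounded $k$. These test points have probability at least $c\epsilon/\sqrt k$. ∎

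**Theorem 4.** *Let $d\ge3$, suppose that $\mathcal M$ is not a union of round spheres, and let $k=k_n=o(n)$ be odd.*

1. *If $R_n(k)=O(R_n^*)$, then for some $c'>0$, with probability tending to one,*
$$\beta_1(\widehat{\mathcal M})\ge c'n^{(2d-5)/(d+2)}.$$
2. *If $\mathbb P(\beta_1(\widehat{\mathcal M})=\beta_1(\mathcal M))$ stays bounded away from zero, then for some $c'>0$,*
$$R_n(k)\ge c'n^{\chi}R_n^*,\qquad\chi=\frac{(d-2)(2d-5)}{2(d+2)(d^2-d+3)}>0.$$

*Proof.* Put $k_0=n^{2/(d+2)}$. Lemma 10 gives $R_n^*\le Cn^{-2/(d+2)}$. For $k\le k_0$ it also gives
$$R_n(k)\ge c\,(k_0/k)^{(d-2)/(2d)}\,n^{-2/(d+2)}. \tag{10}$$

In case 1, (10) forces $k\ge c'k_0$. Then $\Lambda\ge k^{d-1}(k/n)^{3/d}$ is at least of order $n^{(2d-5)/(d+2)}$, and Theorem 3 applies.

In case 2, Theorem 3 forces $\Lambda=O(1)$. So $k=O(n^{3/(d^2-d+3)})$, and substituting into (10) gives the claim. ∎

*Remark.* Theorem 4 concerns the exact topology of the model. The handles of Lemma 6 are detected by cycles of diameter $O(\epsilon/k)$. A complex built from a test set, as in [1], works at a much coarser scale, so the theorem does not contradict the experiments there. It shows that a principle equating good models with topologically matching ones must specify a resolution.

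## 5 Conclusion

We have found the exact range of $k=o(n)$ in which the nearest neighbor classifier recovers the topology of a smooth decision boundary. The $1$-nearest neighbor rule recovers the isotopy type in every dimension without a scale parameter. Voting over more neighbors lowers the test error, but beyond $k^*$ it creates handles wherever the principal curvatures differ.

The analysis assumes noise-free labels, a smooth boundary and a fixed dimension. It leaves open overlapping classes, boundaries with corners such as those of ReLU networks, and the sharp threshold for data on a curved manifold.

## Appendix A: Background on the Tools Used

**(A1) Gordan's alternative.** For finitely many vectors $v_i$, exactly one of the following holds. Either some $v$ has $\langle v,v_i\rangle>0$ for all $i$, or a nontrivial nonnegative combination of the $v_i$ vanishes.

**(A2) Mecke and Blaschke–Petkantschin formulas** [15, Corollary 3.2.3 and Theorem 7.3.1]. Let $\mathcal P$ be a Poisson process of intensity $np$, and let $G\ge0$ be measurable. Summing over ordered tuples of distinct points of $\mathcal P$,
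$$\mathbb E\sum G(x_1,\dots,x_j;\mathcal P)=n^j\int\mathbb E\,G\big(x_1,\dots,x_j;\mathcal P\cup\{x_1,\dots,x_j\}\big)\prod_ip(x_i)\,dx_i.$$
For $d+1$ points written as $x_i=z+ru_i$ on their circumsphere,
$$dx_0\cdots dx_d=d!\,r^{d^2-1}\Delta(\mathbf u)\,dz\,dr\,d\sigma^{d+1}(\mathbf u).$$
Combining these is the standard way to count faces of order-$k$ Voronoi tessellations and critical points of $k$-NN distance functions [13, 14].

**(A3) Poisson and i.i.d. samples.** Let $U$ be a region of probability $q\le1/2$. Given that $U$ contains $j$ points, they have the same law in both models. The ratio of the i.i.d. probability of this count to its Poisson probability is
$$\frac{\mathbb P(\mathrm{Poi}(n-nq)=n-j)}{\mathbb P(\mathrm{Poi}(n)=n)}.$$
By Stirling's formula, the ratio is at most $C$. For large $n$, it is at least $c$ when $|j-nq|\le\sqrt n$. With Bernstein's inequality, every event $G$ determined by the points in $U$ therefore satisfies
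$$c\,\mathbb P_{\rm Poi}(G)-Ce^{-c\min(1/q,\sqrt n)}\le\mathbb P_{\rm iid}(G)\le C\,\mathbb P_{\rm Poi}(G).$$

## References

[1] K. N. Ramamurthy, K. R. Varshney and K. Mody. Topological data analysis of decision boundaries with application to model selection. arXiv:1805.09949, 2018.

[2] W. Li, G. Dasarathy, K. N. Ramamurthy and V. Berisha. Finding the homology of decision boundaries with active learning. NeurIPS, 2020.

[3] W. H. Guss and R. Salakhutdinov. On characterizing the capacity of neural networks using algebraic topology. arXiv:1802.04443, 2018.

[4] C. Chen, X. Ni, Q. Bai and Y. Wang. A topological regularizer for classifiers via persistent homology. AISTATS, 2019.

[5] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39, 2008.

[6] O. Bobrowski, S. Mukherjee and J. E. Taylor. Topological consistency via kernel estimation. *Bernoulli* 23, 2017.

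[7] M. Heveling and M. Reitzner. Poisson–Voronoi approximation. *Ann. Appl. Probab.* 19, 2009.

[8] C. Thäle and J. E. Yukich. Asymptotic theory for statistics of the Poisson–Voronoi approximation. *Bernoulli* 22, 2016.

[9] P. Stelldinger and U. Köthe. Towards a general sampling theory for shape preservation. *Image Vis. Comput.* 23, 2005.

[10] P. Stelldinger, L. J. Latecki and M. Siqueira. Topological equivalence between a 3D object and the reconstruction of its digital image. *IEEE Trans. Pattern Anal. Mach. Intell.* 29, 2007.

[11] J.-D. Boissonnat, L. J. Guibas and S. Y. Oudot. Manifold reconstruction in arbitrary dimensions using witness complexes. *Discrete Comput. Geom.* 42, 2009.

[12] J.-D. Boissonnat and M. Wintraecken. The topological correctness of PL approximations of isomanifolds. *Found. Comput. Math.* 22, 2022.

[13] H. Edelsbrunner and A. Nikitenko. Poisson–Delaunay mosaics of order $k$. arXiv:1709.09380, 2017.

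[14] Y. Reani and O. Bobrowski. Morse theory for the $k$-NN distance function. arXiv:2403.12792, 2024.

[15] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[16] J. H. C. Whitehead. Manifolds with transverse fields in Euclidean space. *Ann. of Math.* 73, 1961.

[17] R. L. Foote. Regularity of the distance function. *Proc. Amer. Math. Soc.* 92, 1984.
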